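\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ren}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assp}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theo]{Remark}

\begin{document}

\title{\Large\bf Pointwise and Max-Divergence Convergence of Score-based Generative Models via One-sided Laplacian Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
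\maketitle

\begin{abstract}
We bound the logarithm of the ratio between the data density $p_0$ and the output density $\hat q$ of a score-based generative model at every point of $\R^n$. The sampler is the exponential integrator, and regularity is assumed at time zero only. \textit{For smooth data} with $\Delta\log p_0\ge -nL$, a uniform grid of step $h$ on $[0,T]$ with one random shift has discretization error at most $\frac{nh}{4}(2L+T+\log L)$, uniformly in space. The coefficient of $nLh$ is optimal. With Gaussian tails and exact scores, this gives convergence in the R\'enyi divergence of order infinity. Without the shift, and for an $L$-Lipschitz initial score, the leading pointwise error near the mode is of order $Lh\,n\log n$, and the logarithm is necessary. For this scheme, with $L^2$-accurate scores, we deduce a discretization error $O(n^2h^2(L\log 2n+T)^2)$ in KL divergence, in place of the bound $O(L^6n^3h\log^2 n)$ of Mooney, Wang, Xin and Yu. \textit{For arbitrary compactly supported data}, $\tilde O(n/\epsilon)$ steps with exact scores give every event at least $e^{-\epsilon}$ times its probability under the early-stopped law. For this integrator, that number of steps is optimal up to logarithms.
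\end{abstract}

\section{Introduction}

A diffusion model \cite{SD15,HJA20,Song21} adds noise to the data by an Ornstein--Uhlenbeck process and generates samples by discretizing the time reversal \cite{And82} of that process. The reversed drift contains the score $\nabla\log p_t$, which is learned from data. The first general convergence theorems without early stopping \cite{CCL23} assumed that the score is Lipschitz uniformly in time.

Mooney, Wang, Xin and Yu \cite{MWXY} showed that this assumption does not follow from smoothness of the data, since the Lipschitz constant can blow up in finite time. They then used local Hessian estimates to obtain convergence with uniform steps and no early stopping. If the data have a Gaussian tail and $D^2\log p_0$ is bounded in terms of $L$, their Theorem 4.4 gives, for $N$ steps on $[0,T]$,
\begin{equation}\label{old}
\KL(p_0\|\hat q)\lesssim (M_2+n)e^{-T}+T\epsilon_0^2+\frac{L^6Tn^3\log^2n}{N}.
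\end{equation}
Here $M_2$ is the second moment of the data and $\epsilon_0$ is the $L^2$ score error.

A KL bound controls the mean of $\log(p_0/\hat q)$. It allows the sampler to miss almost entirely a mode whose weight is much smaller than the error. The loss of the Lipschitz bound in \cite{MWXY} takes place in regions of low probability, so it is natural to ask whether the sampler fails there.

\textbf{Our aim} is to bound $\log(p_0/\hat q)$ at each point, with the optimal dependence on $n$, $L$ and the step size. In particular we prove convergence in the max-divergence
\[
\Ren_\infty(p_0\|\hat q)=\sup_{x}\log\frac{p_0(x)}{\hat q(x)},
\]
which dominates the total variation distance, KL, and all R\'enyi divergences $\Ren_\alpha(p_0\|\hat q)$. The inequality $\Ren_\infty\le\epsilon$ says that $\hat q=e^{-\epsilon}p_0+(1-e^{-\epsilon})\nu$ for some probability density $\nu$.

\paragraph{Related work}
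For constant steps, Conforti, Durmus and Gentiloni Silveri \cite{CDG25} bound the KL discretization error of a closely related integrator by the step size times the relative Fisher information of the data; see also \cite{Koike26}. This is of first order in the step, and it already improves the powers of $n$ and $L$ in \eqref{old}. For general data, with early stopping and non-uniform steps, the first order KL bounds of \cite{CLL23,BDDD24} were followed by the total variation rate $\tilde O(n/N)$ of Li and Yan \cite{LY25} and the KL rate $\tilde O(n^2/N^2)$ of \cite{JZ25,JZL25}. Aghapour and Bayraktar \cite{AB26} obtain total variation bounds by applying Jensen's inequality to a one-step density ratio. Other samplers need fewer score evaluations for such averaged errors \cite{CCDR26,WZ26}.

The closest work in the choice of error is that of Liu et al.\ \cite{Liu26}. They treat $\Ren_\alpha$ for finite $\alpha$, assuming a score that is Lipschitz at all times and exponential moments of the score error. Their number of steps is proportional to $\alpha^3/\epsilon$. We know of no earlier bound on $\Ren_\infty$ for this sampler and general data.

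Our starting point is the evidence lower bound \cite{SD15,HJA20}. It is known to be a Riemann sum \cite{KSPH21} for an exact integral formula for $\log p_0(x)$ \cite{Verdu10,KBV23}. Random evaluation times are familiar from the randomized midpoint method \cite{SL19}, and Fu et al.\ \cite{Fu26} use a randomly shifted grid to turn the discrete score error into the training loss. We combine such a shift with an inequality of Li--Yau type \cite{LY86} to bound the discretization error uniformly in space.

\medskip
\textbf{Our contributions are the following.}
\begin{itemize}
\item For a randomly shifted grid, a discretization bound that is \emph{uniform in $x$} and needs only a lower bound on $\Delta\log p_0$. It gives convergence in $\Ren_\infty$ (Theorem \ref{thm:shift}).
\item For the scheme of \cite{MWXY} itself, a pointwise bound and a second order KL bound, neither of which needs the Gaussian tail assumption (Theorem \ref{thm:fixed}). A KL error $\epsilon^2$ takes $\tilde O(nL/\epsilon)$ steps, against $\tilde O(n^3L^6/\epsilon^2)$ in \eqref{old}. We also obtain second order R\'enyi bounds.
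\item Convergence in $\Ren_\infty$ in $\tilde O(n/\epsilon)$ steps for every compactly supported distribution, with early stopping (Corollary \ref{cor:compact}).
\item Examples showing that the leading terms of the pointwise bounds are optimal (Theorem \ref{thm:sharp}).
\end{itemize}

Section \ref{sec:prelim} describes the sampler and the variational bound. Section \ref{sec:est} contains the estimates on $\log p_t$, and Section \ref{sec:conv} the convergence theorems. The appendices list the standard inequalities we use and give the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background and Setting}

The \emph{forward process} in $\R^n$ is
\[
dX_t=-\tfrac12X_t\,dt+dW_t,\qquad X_0\sim p_0 .
\]
Let $p_t$ be the density of $X_t$, let $s_t=\nabla\log p_t$, and let $\gamma$ be the standard Gaussian density. The \emph{backward process} $t'\mapsto X_{T-t'}$ has unit diffusion coefficient and drift $\frac12x+s_{T-t'}(x)$. We assume $T\ge3$ throughout.

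Take a grid $0=t_0<\dots<t_N\le T$ with steps $h_k=t_k-t_{k-1}\le1$, and put $a_k=e^{h_k/2}$. Given a measurable approximate score $\hat s$, the exponential integrator \cite{ZC23} is
\begin{equation}\label{scheme}
Y_N\sim\gamma,\qquad Y_{k-1}=a_kY_k+2(a_k-1)\hat s_{t_k}(Y_k)+\sqrt{a_k^2-1}\,\xi_k ,
\end{equation}
with independent standard Gaussian vectors $\xi_k$. We consider two kinds of grid.

The \emph{fixed uniform grid} is $t_k=kh$ with $h=T/N$. This is the grid of \cite{MWXY}.

A \emph{shifted grid} is $t_k=\phi(k-1+U)$ for $1\le k\le N$. Here $\phi:[0,N]\to[0,T]$ is an increasing bijection, and $U$ is uniform on $(0,1]$ and drawn once for each sample. For $\phi(r)=hr$, all steps have length $h$ except the last one taken, which has length $Uh$.

In both cases $\hat q$ is the density of $Y_0$, defined at each point by integrating the Gaussian transition kernels. For a shifted grid this includes the average over $U$. We write $\E_U$ for that average; on the fixed grid it can be ignored.

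\begin{assp}\label{ass:score}
$\E_U\sum_{k=1}^Nh_k\int|\hat s_{t_k}-s_{t_k}|^2\,p_{t_k}\,dx\le T\epsilon_0^2$.
\end{assp}

This assumption is always in force. The following conditions on the data are used where indicated. In them $L\ge1$, $\kappa\ge1$ and $A\ge0$.
\begin{itemize}
\item[(L)] $p_0$ is positive and continuous, and $\Delta\log p_0\ge-nL$ in the sense of distributions.
\item[(H)] $\log p_0\in C^2(\R^n)$ and $\|D^2\log p_0\|\le L$.
\item[(G)] $p_0(x)\le e^{A}(2\pi\kappa)^{-n/2}e^{-|x|^2/(2\kappa)}$ for all $x$.
\end{itemize}
Condition (H) implies (L). The hypotheses behind \eqref{old} imply (H), with $L+1$ in place of $L$, and (G) for some $\kappa$ and $A$.

\subsection{The Basic Idea: the Variational Bound as a Quadrature Rule}

Put
\[
\tau(t)=e^t-1,\qquad \sigma_t^2=1-e^{-t},\qquad \omega(t)=\sigma_t^{-2}=1+\frac1{\tau(t)} .
\]
Then $X_t=e^{-t/2}X_0+\sigma_tZ_t$ with $Z_t$ standard Gaussian and independent of $X_0$. In terms of the heat flow $u_\tau=p_0*\mathcal N(0,\tau I_n)$,
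\begin{equation}\label{heat}
p_t(y)=e^{nt/2}u_{\tau(t)}(e^{t/2}y).
\end{equation}
Fix $x\in\R^n$, and let $\E_x$ denote expectation for the forward process started at $x$. Define
\begin{align*}
J(t)&=\E_x\log p_t(X_t)-\frac{nt}2,\qquad
B(t)=\E_x\Big[\Delta\log p_t(X_t)+\frac12|s_t(X_t)|^2\Big],\\
\Pi(t)&=\frac{nt}2-\E_x\log\gamma(X_t)=\frac n2\log(2\pi e)+\frac{nt}2+\frac{e^{-t}}2(|x|^2-n).
\end{align*}
Each step carries two weights, $\beta_k=2(1-e^{-h_k/2})$ and $w_k=4\tanh(h_k/4)$. They satisfy
\begin{equation}\label{weights}
h_k-h_k^2/4\le\beta_k\le w_k\le h_k .
\end{equation}
For a vector field $v$, let
\[
c_k(v)=\E_x\Big[\frac{\beta_k}{\sigma_{t_k}}\,v(X_{t_k})\cdot Z_{t_k}+\frac{w_k}2|v(X_{t_k})|^2\Big],
\]
with the value $+\infty$ if $v(X_{t_k})$ is not square integrable. The evidence lower bound for \eqref{scheme} reads as follows.

\begin{lem}\label{lem:elbo}
For every $x$, $\ -\log\hat q(x)\le\E_U\big[\Pi(t_N)+\sum_kc_k(\hat s_{t_k})\big]$.
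\end{lem}

\begin{proof}
Fix the grid. Let $K_k$ be the forward transition density from $y_{k-1}$ to $y_k$, and $\hat K_k$ the transition density of \eqref{scheme} from $y_k$ to $y_{k-1}$. With $\zeta_k=(a_ky_k-y_{k-1})/\sqrt{a_k^2-1}$,
\begin{equation}\label{ratio}
\hat K_k/K_k=e^{-nh_k/2}\exp\Big(-\sqrt{w_k}\,\hat s_{t_k}(y_k)\cdot\zeta_k-\frac{w_k}2|\hat s_{t_k}(y_k)|^2\Big).
\end{equation}
The output density at $x$ is $\E_x[\gamma(X_{t_N})\prod_k\hat K_k/K_k]$, evaluated at $y_k=X_{t_k}$. Also $\sqrt{w_k}\,\E_x[\zeta_k\mid X_{t_k}]=\beta_kZ_{t_k}/\sigma_{t_k}$. Now apply Jensen's inequality to $\E_x$ and to $\E_U$.
\end{proof}

For the true score, Gaussian integration by parts gives
\begin{equation}\label{cs}
c_k(s_{t_k})=\beta_k\,\E_x\Delta\log p_{t_k}(X_{t_k})+\frac{w_k}2\,\E_x|s_{t_k}(X_{t_k})|^2 .
\end{equation}
Thus $\sum_kc_k(s_{t_k})$ is close to a Riemann sum for $\int_0^TB\,dt$, and we shall see that this integral equals $J(T)-\log p_0(x)$. On a shifted grid the sum becomes, after averaging, an integral with weight at most one. A lower bound on $B$ is then enough. On the fixed grid we must also control the oscillation of $B$.

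\paragraph{Notation}
The norm $\|\cdot\|$ of a matrix is the spectral norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letters $C,c$ denote positive absolute constants unless stated otherwise, and $\tilde O$ hides logarithmic factors. We write $M_2=\int|x|^2p_0$ and $\Ren_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$. Finally,
\[
L_t=\frac{Le^t}{1+L\tau(t)}=\Big(\frac{e^{-t}}L+\frac1{\omega(t)}\Big)^{-1},\qquad
S=\int_0^TL_t\,dt=\log(1+L\tau(T)).
\]
The function $L_t$ is nonincreasing, $1\le L_t\le L$, and $T\le S\le T+\log L$.

\section{Pointwise Estimates of the Score Potential Function}\label{sec:est}

\subsection{One-sided Estimates for All Times}

The following bounds do not break down when the Lipschitz constant of the score does.

\begin{theo}\label{thm:onesided}
Fix $x\in\R^n$.

(1) For every probability measure $p_0$ and every $t>0$, we have $J'=B$ and
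\begin{gather}
J(t)\le-\frac n2\log(2\pi e\tau(t)),\qquad J(t)\le\log u_{2\tau(t)}(x),\label{Jupper}\\
B\ge-\frac n2\,\omega,\qquad B'\ge-3\omega\,(B+n\omega).\label{mono}
\end{gather}

(2) Under (L), $\Delta\log p_t\ge-nL_t$ and $\int|s_t|^2p_t\le nL_t$ for all $t>0$. Moreover $B(t)\ge-nL_t$ and
\begin{equation}\label{identity}
\int_0^TB\,dt=J(T)-\log p_0(x).
\end{equation}
\end{theo}

See Appendix \ref{pf:onesided} for the proof. The identity $J'=B$ is a form of the pointwise information--estimation identity \cite{Verdu10,KBV23}, and the Laplacian bound is the Li--Yau inequality with initial data. We prove both for completeness. The differential inequality in \eqref{mono} takes the place of the monotonicity of the minimum mean square error, which concerns the average over $x\sim p_0$.

\subsection{Local Estimate of the Quadrature Error}

For the fixed uniform grid, put
\begin{equation}\label{eta}
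\lambda=Lh\log(2n),\qquad \eta=nh\big(L\log(2n)+T\big).
\end{equation}

\begin{theo}\label{thm:quad}
Assume (H) and $h=T/N\le1/(3L)$. Then $p_0$ attains its maximum at some point $x_*$, and there is a function $\Lambda\ge0$ with
\begin{equation}\label{Lambda}
\int e^{\Lambda}p_0\,dx=3,\qquad
\Lambda(x)\le\log\frac{3p_0(x_*)}{p_0(x)}\le\log3+\frac L2|x-x_*|^2,
\end{equation}
such that for every $x$ we have $|s_0(x)|^2\le4L(n+\Lambda(x))$ and
\begin{equation}\label{quad}
\Big|h\sum_{k=1}^NB(kh)-\int_0^TB\,dt\Big|\le C\big(\eta+\lambda\Lambda(x)\big).
\end{equation}
\end{theo}

See Appendix \ref{pf:quad} for the proof. No tail or moment condition is needed.

\section{Convergence under Pointwise Estimates}\label{sec:conv}

We first separate the three sources of error. Define
\[
\cI(x)=\E_U\Pi(t_N)+J(T),\qquad
\cC(x)=\E_U\sum_kc_k(s_{t_k}),\qquad
\cE(x)=\E_U\sum_kc_k(\hat s_{t_k})-\cC(x).
\]
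The term $\cI$ is the initialization error. On the fixed grid it equals $\E_x\log(p_T/\gamma)(X_T)$. The term $\cE(x)$ is the excess score matching loss of $\hat s$ along the forward paths from $x$, and it vanishes identically when $\hat s=s$.

\begin{prop}\label{prop:decomp}
Assume (L). Suppose that all steps are at most $\bar h\le1$, that $t_N\ge T-1$, and that $\cC$ is finite. Then for every $x$,
\begin{equation}\label{decomp}
\log\frac{p_0(x)}{\hat q(x)}\le\cI(x)+\cE(x)+\Big(\cC(x)-\int_0^TB\,dt\Big),
\end{equation}
and
\begin{equation}\label{IE}
\cI(x)\le\frac12\,\E_Ue^{-t_N}\,(|x|^2+n),\qquad
\int\cE\,p_0\,dx\le T\epsilon_0^2+\frac{n\bar h^2S}{32}.
\end{equation}
\end{prop}

See Appendix \ref{pf:decomp} for the proof. So $\cI$ and $\cE$ are pointwise versions of the first two terms of \eqref{old}. The theorems below bound the last term of \eqref{decomp}; their proofs also show that $\cC$ is finite.

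\paragraph{Case I: shifted grid, one-sided bound on $p_0$}
We use two choices of $\phi$, each with an error level $\eta_\phi$:
\begin{align}
&\text{uniform, with } h=T/N\le1:&&\phi(r)=hr,&&\eta_\phi=\frac{nh}4(2L+T+\log L);\label{unif}\\
&\text{graded, with } N\ge S:&&\phi(r)=\log\Big(1+\frac{e^{Sr/N}-1}L\Big),&&\eta_\phi=\frac{2nS^2}N.\label{graded}
\end{align}
Let $h_0=\phi'(0)$. It equals $h$ in the first case and $S/(NL)$ in the second.

\begin{theo}\label{thm:shift}
Assume (L), and use the shifted grid \eqref{unif} or \eqref{graded}.

(i) For every $x\in\R^n$,
\[
\log\frac{p_0(x)}{\hat q(x)}\le\cI(x)+\cE(x)+\eta_\phi .
\]

(ii) Assume also (G), and let $\sup_{t,y}|\hat s_t(y)-s_t(y)|\le\epsilon_\infty$. If $\kappa e^{1-T}\le\theta\le h_0^2/100$, then
\[
\Ren_\infty(p_0\|\hat q)\le\theta A+\frac{T\epsilon_\infty^2}{\theta}+2\eta_\phi .
\]
In particular, for the exact score and $T\ge1+\log(100\kappa/h_0^2)$,
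\[
\Ren_\infty(p_0\|\hat q)\le\kappa Ae^{1-T}+2\eta_\phi .
\]
\end{theo}

See Appendix \ref{pf:shift} for the proof. With exact scores, $\Ren_\infty\le\epsilon$ therefore takes $\tilde O(nL/\epsilon)$ uniform steps, or $\tilde O(n/\epsilon)$ graded steps. This includes the data of \cite[Example 3.4]{MWXY}, whose score loses its Lipschitz bound in finite time.

\paragraph{Case II: fixed uniform grid, smooth $p_0$}
This is the scheme of \eqref{old}. Recall $\lambda$ and $\eta$ from \eqref{eta}, and $\Lambda$ from Theorem \ref{thm:quad}.

\begin{theo}\label{thm:fixed}
Assume (H), and use the fixed uniform grid with $h\le1/(3L)$.

(i) For every $x\in\R^n$,
\[
\log\frac{p_0(x)}{\hat q(x)}\le\cI(x)+\cE(x)+C\big(\eta+\lambda\Lambda(x)\big).
\]

(ii) If $M_2<\infty$, then
\[
\KL(p_0\|\hat q)\le3(M_2+n)e^{-T}+4T\epsilon_0^2+C\min\{\eta,\eta^2\}.
\]

(iii) Assume (G), $\kappa(A+n)e^{-T}\le h^2$ and $\hat s=s$. Then for $1<\alpha\le1+c/\lambda$,
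\[
\Ren_\alpha(p_0\|\hat q)\le C\min\{\eta,\alpha\eta^2\}.
\]
\end{theo}

See Appendix \ref{pf:fixed} for the proof. Integrating (i) gives only the term $\eta$ in (ii). To reach $\eta^2$ we use both signs of \eqref{quad} and reweight the law of the forward path.

\paragraph{Case III: compactly supported data}
Here the data may lie on a manifold, or on any other compact set.

\begin{cor}\label{cor:compact}
Let $\mu$ be any probability measure supported in $\{|x|\le R_0\}$, let $\delta,\epsilon\in(0,1]$, and let $\mu_\delta$ be the law at time $\delta$ of the forward process started from $\mu$. Put $\ell=\log\frac{2+n+R_0}{\delta\epsilon}$. Run \eqref{scheme} for the target $\mu_\delta$, with exact scores and the grid \eqref{graded} for $L=\omega(\delta)$. For suitable $T\le C\ell$ and $N\le Cn\ell^2/\epsilon$,
\[
\Ren_\infty(\mu_\delta\|\hat q)\le\epsilon .
\]
\end{cor}

\begin{proof}
The density $\mu_\delta$ is a mixture of Gaussians of covariance $I_n/L$, so $D^2\log\mu_\delta\succeq-LI_n$. Thus (L) holds, with $L\le2/\delta$. Since $(|x|-R_0)_+^2\ge|x|^2/2-R_0^2$, condition (G) holds with $\kappa=2$ and $A=\frac n2\log(2L)+R_0^2/2$. Take $T=C_1\ell$ and $N=\lceil8(C_1+1)^2n\ell^2/\epsilon\rceil$. Then $S\le(C_1+1)\ell$, so $2\eta_\phi\le\epsilon/2$. Also $1/h_0\le NL\le(C_1+1)^2e^{C\ell}$ and $A/\epsilon\le e^{C\ell}$, with $C$ independent of $C_1$. For a large absolute constant $C_1$, Theorem \ref{thm:shift}(ii) applies and $2Ae^{1-T}\le\epsilon/2$.
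\end{proof}

\paragraph{Sharpness}
The next theorem gives lower bounds on the actual density ratio, and not only on its variational estimate.

\begin{theo}\label{thm:sharp}
Let $\hat s=s$.

(a) Let $p_0=\gamma$. For every grid with $N$ steps and $h_k\le1\le t_N$, whether fixed or drawn at random in advance,
\[
\log\frac{p_0(0)}{\hat q(0)}\ge\frac{cn}N .
\]

In (b) and (c), fix $n\ge2$, $L>1$ and $T$, and let $h=T/N\to0$. The densities $p_0$ depend on $h$. They satisfy (H), (G) with $\kappa=A=1$, $\cI(0)\le O(h^2)$ and $\sup p_0\le2p_0(0)$.

(b) For the shifted uniform grid and every $0<b<L-1$, there are such densities with
\[
\liminf_{h\to0}\frac1h\log\frac{p_0(0)}{\hat q(0)}\ge\frac{nb}2 .
\]

(c) For the fixed uniform grid and $n\ge C$, there are such densities with
\[
\liminf_{h\to0}\frac1h\log\frac{p_0(0)}{\hat q(0)}\ge c(L-1)\,n\log n .
\]
\end{theo}

See Appendix \ref{pf:sharp} for the proof. By (a), no schedule improves the rate $n/N$ of Theorem \ref{thm:shift} by more than logarithms. The same holds in the setting of Corollary \ref{cor:compact}; see Remark \ref{rmk:dirac}. By (b), the coefficient $1/2$ of $nLh$ in \eqref{unif} is optimal. In (c) we have $\Lambda(0)\le\log6$, so the factor $\log(2n)$ in $\eta$ cannot be removed from Theorem \ref{thm:fixed}(i). Hence the random shift improves the worst case of the sampler itself.

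\section{Conclusion}

The density produced by the exponential integrator admits a lower bound relative to the data density at every point, although the score need not be globally Lipschitz. After one random shift of the grid, a lower bound on $\Delta\log p_0$ makes the discretization error uniform in space. On the fixed grid, the pointwise estimate gives second order KL and R\'enyi bounds with uniform steps and no early stopping.

\paragraph{Limitation}
We do not bound $\hat q/p_0$ from above. The bound on $\Ren_\infty$ concerns the law averaged over the shift, and it needs a very small uniform score error. Under Assumption \ref{ass:score} alone we control only the mean of $\cE$. We do not know whether the term $\lambda\Lambda(x)$ is needed on the fixed grid. We do not claim that the term $nhT$, or the dependence of the KL bound on $n$ and $L$, is optimal.

\appendix

\section{Standard Inequalities}

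See \cite{BGL14} for the logarithmic Sobolev and Poincar\'e inequalities, and \cite{Bur88,RY99} for (A4).
\begin{itemize}
\item[(A1)] For probability measures $\pi,\pi'$, $\int\varphi\,d\pi\le\KL(\pi\|\pi')+\log\int e^\varphi d\pi'$, with equality for $\pi\propto e^\varphi\pi'$. Also
\[
\Big|\int\varphi\,d(\pi-\pi')\Big|^2\le2\min\{2,\KL(\pi\|\pi')\}\int\varphi^2\,d(\pi+\pi').
\]
The latter is Cauchy--Schwarz combined with $\int(\sqrt{d\pi}-\sqrt{d\pi'})^2\le\min\{2,\KL(\pi\|\pi')\}$.
\item[(A2)] $\KL(\pi\|\gamma)\le\frac12\int|\nabla\log(\pi/\gamma)|^2\,d\pi$.
\item[(A3)] Let $aI_n\preceq-D^2\log\pi\preceq bI_n$ with $a>0$. Then $\Var_\pi\varphi\le a^{-1}\int|\nabla\varphi|^2d\pi$ (Poincar\'e), and $\Var_\pi(v\cdot y)\ge|v|^2/b$ for $v\in\R^n$ (Cram\'er--Rao).
\item[(A4)] A martingale $m_0,\dots,m_j$ with values in a Hilbert space satisfies $\|\sum_i|m_i-m_{i-1}|^2\|_2\le C\|m_j\|_4^2$. A continuous real local martingale $M$ starting at $0$ satisfies $\E\sup|M|^4\le C\,\E[M]^2$, where $[M]$ is its total quadratic variation.
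\end{itemize}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:onesided}}\label{pf:onesided}

(1) Let $\mu$ be the law of $X_0-x$ when $X_0\sim p_0$, let $Z$ be standard Gaussian, and put $r=\tau^{-1/2}$. By \eqref{heat},
\[
J(t)=\E\log u_\tau(x+\sqrt\tau Z)=\Phi(r)-\frac n2\log(2\pi e\tau),\qquad
\Phi(r)=\E\log\int e^{rZ\cdot y-r^2|y|^2/2}\mu(dy).
\]
Jensen's inequality gives $\Phi\le0$ and $J\le\log u_{2\tau}(x)$. This is \eqref{Jupper}.

Let $\langle\cdot\rangle$ be the average under the probability measure proportional to $e^{rZ\cdot y-r^2|y|^2/2}\mu(dy)$. Let $m$ and $\Sigma$ be its mean and covariance, and let $Q=\E|m|^2$. Locally uniformly in $r>0$, the normalizing constant is at least $e^{-C'(1+|Z|)}$, where $C'$ depends on $\mu$. Hence the moments $\langle|y|^j\rangle$ grow polynomially in $|Z|$, and the differentiations below are justified.

Since $D_Zm=r\Sigma$, integration by parts gives
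\begin{equation}\label{stein}
r\,\E\tr\Sigma=\E[Z\cdot m]\le\sqrt{nQ}.
\end{equation}
Therefore $\Phi'=\E[Z\cdot m-r\langle|y|^2\rangle]=-rQ$. As $d\tau/dt=1+\tau$, we get
\[
J'=R-\frac n2\,\omega,\qquad R:=\frac{(1+\tau)Q}{2\tau^2}\ge0 .
\]
At the point $x+\sqrt\tau Z$ we have $\nabla\log u_\tau=(m-\sqrt\tau Z)/\tau$ and $\Delta\log u_\tau=\tr\Sigma/\tau^2-n/\tau$. By \eqref{stein},
\[
\E\Big[\Delta\log u_\tau+\frac12|\nabla\log u_\tau|^2\Big]=\frac Q{2\tau^2}-\frac n{2\tau}.
\]
Multiplying by $1+\tau$ and using \eqref{heat} gives $B=J'\ge-n\omega/2$.

Differentiating the definition of $\Phi$ twice gives
\[
-Q-r\,\partial_rQ=\Phi''=\E\Var_{\langle\cdot\rangle}(Z\cdot y-r|y|^2)-\E\langle|y|^2\rangle\ge-Q-\E\tr\Sigma .
\]
With \eqref{stein} and $r\partial_r=-2\tau\partial_\tau$, this yields $\partial_\tau Q\ge-\frac12\sqrt{nQ/\tau}$. Since $Q/\tau=2R/\omega$ and $\omega'\le0$,
\[
B'\ge R'=(1-2\omega)R+\frac{\omega^2}2\partial_\tau Q
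\ge-2\omega R-\frac\omega4\sqrt{2n\omega R}\ge-3\omega\Big(R+\frac{n\omega}2\Big).
\]
The last bracket equals $B+n\omega$, which proves \eqref{mono}.

(2) Let $\psi=p_0e^{L|\cdot|^2/2}$, so that $\log\psi$ is subharmonic. Let $\pi'=\mathcal N(0,\frac\tau{1+L\tau}I_n)$ and $\bar\psi=\psi*\pi'$. Completing the square gives
\[
u_\tau(y)=(1+L\tau)^{-n/2}\exp\Big(-\frac{L|y|^2}{2(1+L\tau)}\Big)\,\bar\psi\Big(\frac y{1+L\tau}\Big).
\]
By (A1) and truncation, $\log\bar\psi(y)$ is the supremum of $\int\log\psi(y+z)\,\pi(dz)-\KL(\pi\|\pi')$ over compactly supported $\pi$. It is a smooth supremum of subharmonic functions, hence subharmonic. So $\Delta\log u_\tau\ge-nL/(1+L\tau)$, that is, $\Delta\log p_t\ge-nL_t$.

It follows that $B\ge-nL_t$ and $|s_t|^2\le\Delta p_t/p_t+nL_t$. Since $\int\Delta p_t=0$, we obtain $\int|s_t|^2p_t\le nL_t$.

By Jensen's inequality and the sub-mean value property on spheres,
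\[
\log u_\tau(y)\ge\E\log p_0(y+\sqrt\tau Z)\ge\log p_0(y)-nL\tau/2 .
\]
Thus $p_0$ is bounded, and $\log p_0(x)-nL\tau\le J(t)\le\log u_{2\tau}(x)$. Hence $J(0+)=\log p_0(x)$. As $B=J'$ is bounded below, it is integrable on $(0,T)$, and \eqref{identity} follows. \qed

\subsection{Proof of Theorem \ref{thm:quad}}\label{pf:quad}

Write $f=\log p_0$, $v=\nabla f(x)$ and $K=|v|^2+nL$. Let $t_*$ be the largest grid point not exceeding $1/(3L)$. Then $t_*\ge1/(6L)$, $\omega(t_*)\le7L$ and $\tau(t_*)\le1/(2L)$.

\medskip
\textbf{Step 1: the function $\Lambda$.} On $[t_*,T+1]$ define the probability measure
\[
\nu(dt)=\frac{\omega(T+1)\,\delta_{T+1}(dt)-\omega'(t)\,dt}{\omega(t_*)},
\]
and put
\[
\bar p=\int u_{2\tau(t)}\,\nu(dt),\qquad \Lambda=\log\frac{p_0+\bar p+u_{1/L}}{p_0}.
\]
Taylor's formula gives
\[
u_{1/L}(x)\ge p_0(x)\,\E\exp\big(v\cdot Z/\sqrt L-|Z|^2/2\big)=2^{-n/2}e^{|v|^2/(4L)}p_0(x).
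\]
So $|v|^2\le4L(n+\Lambda(x))$ and $K\le5L(n+\Lambda(x))$. The same inequality shows that $p_0$ tends to zero at infinity, so $x_*$ exists. Both $\bar p$ and $u_{1/L}$ are probability densities bounded by $p_0(x_*)$, and $\nabla f(x_*)=0$. This proves \eqref{Lambda}.

\medskip
\textbf{Step 2: the interval $[t_*,T]$.} Let $\mathcal V=\int_{t_*}^{T+1}\omega(B+n\omega)\,dt$. The integrand is nonnegative. By \eqref{Jupper} and Jensen's inequality, $\int J\,d\nu\le\log\bar p(x)\le f(x)+\Lambda(x)$. Also $J(t_*)\ge f(x)-nLt_*\ge f(x)-n$. Integration by parts now gives
\[
\int_{t_*}^{T+1}\omega B\,dt=\omega(t_*)\Big(\int J\,d\nu-J(t_*)\Big)\le7L(n+\Lambda(x)).
\]
Since $\omega(t)\le1+1/t$, we conclude that $\mathcal V\le C(L(n+\Lambda(x))+nT)$.

By \eqref{mono}, $\int_{t_*}^{T+1}(B')_-\le3\mathcal V$. Hence $B(T)\le\int_T^{T+1}B+3\mathcal V\le4\mathcal V$, and
\[
\int_{t_*}^T|B'|=B(T)-B(t_*)+2\int_{t_*}^T(B')_-\le nL+10\mathcal V .
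\]
The quadrature error on $[t_*,T]$ is at most $h$ times this quantity.

\medskip
\textbf{Step 3: linearization on $[0,t_*]$.} Let $Z,Z'$ be independent standard Gaussian vectors and $V=Z+Z'$. For $\rho\ge0$ with $\varepsilon:=L\rho^2\le1/2$, define
\[
F(\rho)=\E_Z\log\E_{Z'}e^{f(x+\rho V)},\qquad F_1(\rho)=\E f(x+\rho V),\qquad F_2=F-F_1-\frac{\rho^2|v|^2}2 .
\]
Then $J(t)=F(\sqrt{\tau(t)})$, and all three functions have derivative zero at $0$. We claim that
\begin{equation}\label{F2}
|F_2''(\rho)|\le CK\min\{1,\rho\sqrt{nL}\}.
\end{equation}

Given $Z$, let $\langle\cdot\rangle$ and $\Var$ refer to the law of $Z'$ tilted by $e^{f(x+\rho V)}$. This law satisfies (A3) with $a=1-\varepsilon$ and $b=1+\varepsilon$. Below, the derivatives of $f$ are evaluated at $x+\rho V$, and $\varphi=V^\top D^2f\,V$. Then
\begin{equation}\label{F2split}
F_2''=\big(\E\langle\varphi\rangle-\E\varphi\big)+\big(\E\Var(\nabla f\cdot V)-|v|^2\big).
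\end{equation}
Integration by parts gives $\langle|Z'|^2\rangle=n+\rho\langle Z'\cdot\nabla f\rangle$. Since $\rho|\nabla f|\le\rho|v|+\frac12(|Z|+|Z'|)$, it follows that $\langle|V|^2\rangle\le C(n+|Z|^2+\rho^2|v|^2)$. By (A3), $\Var|V|^2\le8\langle|V|^2\rangle$. These bounds justify the differentiation in \eqref{F2split}. With $n_\rho=n+\rho^2|v|^2\le K/L$, they also give
\[
\E\langle|V|^4\rangle\le Cn_\rho^2,\qquad \E\langle|\nabla f|^2\rangle\le CK .
\]

By (A2), the tilted joint law of $(Z,Z')$ has relative entropy at most $C\rho^2K$ with respect to the Gaussian law. As $|\varphi|\le L|V|^2$, (A1) bounds the absolute value of the first bracket in \eqref{F2split} by $CLn_\rho\min\{1,\rho\sqrt K\}$. This is at most $CK$. It is also at most
\[
C\big(nL\rho\sqrt K+L\rho^2|v|^2\big)\le CK\rho\sqrt{nL}.
\]

For the second bracket write $\nabla f\cdot V=v\cdot V+\zeta$. Then $|\nabla_{Z'}\zeta|\le2L\rho|V|$, so (A3) gives $\E\Var\zeta\le C\varepsilon K$. By (A3) again, $|\Var(v\cdot V)-|v|^2|\le2\varepsilon|v|^2$. By Cauchy--Schwarz, the second bracket is at most $C\sqrt\varepsilon K$ in absolute value. This proves \eqref{F2}.

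For the linear part, $|F_1''|=|\E\varphi|\le2nL$. Substituting $y=\rho V$ in $\E\varphi$ and differentiating the Gaussian density gives
\begin{equation}\label{F1}
|F_1'''(\rho)|=\rho^{-1}\big|\E\big[\varphi\,(|V|^2/2-n-2)\big]\big|\le Cn^{3/2}L/\rho .
\end{equation}

\medskip
\textbf{Step 4: the quadrature on $[0,t_*]$.} Let $j_i(\tau)=F_i(\sqrt\tau)$. With $\rho=\sqrt\tau$,
\[
j_i'=\frac{F_i'}{2\rho},\qquad j_i''=\frac{F_i''-F_i'/\rho}{4\rho^2},\qquad
j_1'''=\frac{F_1'''}{8\rho^3}-\frac{3(F_1''-F_1'/\rho)}{8\rho^4}.
\]
Write $B=B_1+B_2$, where $B_1=e^tj_1'(\tau(t))$ and $B_2=e^t(j_2'(\tau(t))+|v|^2/2)$. By \eqref{F2},
\[
\int_0^{t_*}|B_2'|\,dt\le CK+CK\int_0^{1/(2L)}\min\{1,\sqrt{nL\tau}\}\,\frac{d\tau}\tau\le CK\log(2n).
\]
So $B_2$ contributes at most $ChK\log(2n)$ to the quadrature error.

The bounds on $F_1''$ and $F_1'''$ give $|B_1|\le CnL$, $|B_1'|\le CnL/t$ and $|B_1''|\le Cn^{3/2}L/t^2$. The first step therefore contributes at most $CnLh$. For $k\ge2$,
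\[
hB_1(t_k)-\int_{t_{k-1}}^{t_k}B_1\,dt=\frac h2\big(B_1(t_k)-B_1(t_{k-1})\big)+\varrho_k ,
\]
where $\varrho_k$ is the error of the trapezoidal rule. It is bounded both by $h^2\sup|B_1'|$ and by $h^3\sup|B_1''|$, the suprema being over the step. Hence
\[
|\varrho_k|\le CnLh\min\{1/k,\sqrt n/k^2\}.
\]
The differences telescope, and $\sum_k|\varrho_k|\le CnLh\log(2n)$. Together with Steps 1 and 2, this proves \eqref{quad}. \qed

\subsection{Proof of Proposition \ref{prop:decomp}}\label{pf:decomp}

Inequality \eqref{decomp} is Lemma \ref{lem:elbo} combined with \eqref{identity}. For $1\le t\le T$,
\begin{equation}\label{Pi}
\Pi(t)-\frac n2\log(2\pi e\tau(T))\le\frac{e^{-t}}2(|x|^2-n)-\frac n2\log(1-e^{-t})\le\frac{e^{-t}}2(|x|^2+n).
\end{equation}
With \eqref{Jupper}, this gives the bound on $\cI$.

Let $e_k=\hat s_{t_k}-s_{t_k}$. When $X_0\sim p_0$ we have $\E[Z_t\mid X_t]=-\sigma_ts_t(X_t)$. Therefore
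\[
\int\cE\,p_0=\E_U\sum_k\int\Big(\frac{w_k}2|e_k|^2+(w_k-\beta_k)\,e_k\cdot s_{t_k}\Big)p_{t_k}.
\]
By \eqref{weights}, the integrand in brackets is at most $h_k|e_k|^2+h_k^3|s_{t_k}|^2/32$. Now use Assumption \ref{ass:score}, $\int|s_t|^2p_t\le nL_t$ and $\sum_kh_kL_{t_k}\le S$. \qed

\subsection{Proof of Theorem \ref{thm:shift}}\label{pf:shift}

Put $\mathsf h(r)=\phi(r)-\phi((r-1)_+)$, and let $\beta(r)$ and $w(r)$ be the weights of a step of length $\mathsf h(r)$. Since $k-1+U$ is uniform on $(k-1,k]$,
\begin{equation}\label{average}
\E_U\sum_kG(t_k,h_k)=\int_0^NG(\phi(r),\mathsf h(r))\,dr
\end{equation}
for every measurable $G$ that is bounded below.

\medskip
\textbf{Step 1: the two grids.} We show that $\phi$ is convex, that $\phi'\le1$, and that
\begin{equation}\label{gridbound}
n\int_0^N\big(\phi'(r)-\beta(r)\big)L_{\phi(r)}\,dr\le\eta_\phi .
\end{equation}
Convexity gives $\mathsf h\le\phi'$. Then $t_N\ge T-1$, and by \eqref{weights}, $\phi'-\beta\le(\phi'-\mathsf h)+\phi'^2/4$.

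For the uniform grid, $\phi'-\mathsf h=h(1-r)_+$. The left side of \eqref{gridbound} is thus at most $nLh/2+nhS/4\le\eta_\phi$.

For the graded grid, put $\varsigma=S/N\le1$. Then $\phi'=\varsigma e^{\varsigma r}/(L-1+e^{\varsigma r})=\varsigma/L_{\phi(r)}$. So $\phi'$ is nondecreasing, $\phi'\le\varsigma$, and $(\log\phi')'\le\varsigma$. For $r\ge1$ it follows that $\mathsf h(r)\ge(1-\varsigma/2)\phi'(r)$. The left side of \eqref{gridbound} is thus at most
\[
n\big(\varsigma+N\varsigma^2/2+N\varsigma^2/4\big)\le2nS^2/N .
\]

\medskip
\textbf{Step 2: the main inequality.} We claim that for $0\le\vartheta\le h_0^2/50$ and every $x$,
\begin{equation}\label{key}
\cC(x)\le(1-\vartheta)\int_0^TB\,dt+\eta_\phi-\vartheta nT .
\end{equation}
By \eqref{cs}, \eqref{weights} and the Laplacian bound,
\[
-nLh_k\le c_k(s_{t_k})\le w_k\big(B(t_k)+nL_{t_k}\big)-\beta_k\,nL_{t_k}.
\]
Since $4\tanh(y/4)\le y(1-y^2/50)$ on $[0,1]$, we have $w(r)\le(1-\vartheta)\phi'(r)$. The function $B+nL_t$ is nonnegative, so \eqref{average} gives
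\[
\cC(x)\le(1-\vartheta)\int_0^T(B+nL_t)\,dt-n\int_0^N\beta(r)L_{\phi(r)}\,dr .
\]
Now \eqref{key} follows from \eqref{gridbound} and $S\ge T$. Taking $\vartheta=0$ in \eqref{key} and using \eqref{decomp} proves (i).

\medskip
\textbf{Step 3: proof of (ii).} A positive $\vartheta$ lets the tail of $p_0$ absorb the growth of $\cI(x)$. Completing the square,
\[
c_k(v)=\frac{w_k}2\,\E_x\Big|v(X_{t_k})+\frac{\beta_kZ_{t_k}}{w_k\sigma_{t_k}}\Big|^2-\frac{n\beta_k^2\,\omega(t_k)}{2w_k}.
\]
Use $|y+z|^2\le(1+\theta)|y|^2+2|z|^2/\theta$ and $\beta_k^2/w_k\le h_k$. This gives
\[
c_k(\hat s_{t_k})\le(1+\theta)c_k(s_{t_k})+\frac{\theta n}2h_k\omega(t_k)+\frac{h_k\epsilon_\infty^2}\theta .
\]
We have $t\omega(t)\le2$ on $(0,1]$ and $\tau(\phi(1))\ge h_0$. Hence, by \eqref{average},
\[
\E_U\sum_kh_k\omega(t_k)\le2+\int_{\phi(1)}^T\omega\,dt\le2+T+\log(1/h_0).
\]
Take $\vartheta=2\theta/(1+\theta)$ in \eqref{key}, so that $(1+\theta)(1-\vartheta)=1-\theta$. By Lemma \ref{lem:elbo} and \eqref{identity},
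\begin{align*}
\log\frac{p_0(x)}{\hat q(x)}\le{}&\theta\log p_0(x)+\big[\E_U\Pi(t_N)+(1-\theta)J(T)\big]+(1+\theta)\eta_\phi\\
&-2\theta nT+\frac{\theta n}2\Big(2+T+\log\frac1{h_0}\Big)+\frac{T\epsilon_\infty^2}\theta .
\end{align*}
By \eqref{Jupper}, \eqref{Pi}, $\log(2\pi e)<3$ and $e^{1-T}\le\theta/\kappa$, the square bracket is at most
\[
\frac{\theta|x|^2}{2\kappa}+\frac{\theta n}2+\frac{\theta n}2(3+T).
\]
By (G), $\theta\log p_0(x)\le\theta A-\theta|x|^2/(2\kappa)$. The terms in $|x|^2$ cancel, and we obtain
\[
\log\frac{p_0(x)}{\hat q(x)}\le\theta A+\frac{T\epsilon_\infty^2}\theta+(1+\theta)\eta_\phi+\theta n(3-T)+\frac{\theta n}2\log\frac1{h_0}.
\]
Finally $T\ge3$, $\theta\le1/100$, and the last term is at most $nh_0/200\le\eta_\phi/200$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}\label{pf:fixed}

All steps now have the same weight $\beta_k=\beta$.

\medskip
\textbf{Proof of (i).} By \eqref{cs}, \eqref{weights} and the Laplacian bound, $c_k(s_{t_k})\le hB(t_k)+h^2nL_{t_k}/4$. The second terms sum to at most $nhS/4\le C\eta$. Apply \eqref{decomp} and \eqref{quad}.

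\medskip
\textbf{Proof of (ii).} Integrate (i) against $p_0$, using \eqref{IE} and $\int\Lambda p_0\le\log3$. This gives the bound with $C\eta$. We now prove the bound with $C\eta^2$.

We work on path space, with coordinate process $(X_t)_{0\le t\le T}$, and run time from $T$ down to $0$. Let $\PP$ be the law of the forward process. Let $\PP^0$ and $\QQ$ be the laws under which $X_T\sim p_T$ and the reversed path has unit diffusion coefficient and drift $\frac12X_t$ and $\frac12X_t+s_{t_k}(X_{t_k})$, respectively, for $t\in[t_{k-1},t_k]$. Define $\hat\QQ$ like $\QQ$, with $\gamma$ and $\hat s$ in place of $p_T$ and $s$. Under $\hat\QQ$ we have $X_0\sim\hat q$. Write $\mathsf s_t=s_t(X_t)$. Unmarked expectations and norms refer to $\PP$.

\medskip
\textbf{Step 1: the density process.} Formula \eqref{ratio} with $\hat s=0$ holds on every grid. It gives $d\PP/d\PP^0=e^{nT/2}p_0(X_0)/p_T(X_T)$. Let $W_t=X_t-X_0+\frac12\int_0^tX_u\,du$. The reversed path under $\PP^0$ is driven by the increments of $-W$. The Cameron--Martin formula, applied step by step, shows that $\QQ$ is equivalent to $\PP$ and that
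\begin{equation}\label{ell}
\ell:=\log\frac{d\PP}{d\QQ}=\log\frac{p_0(X_0)}{p_T(X_T)}+\frac{nT}2+\sum_k\Big(\mathsf s_{t_k}\cdot(W_{t_k}-W_{t_{k-1}})+\frac h2|\mathsf s_{t_k}|^2\Big).
\end{equation}
By Girsanov's theorem, the density process of $\QQ$ with respect to $\PP$ in the reversed filtration is $\mathcal Z=\exp(M-\frac12[M])$. Here $M$ is a continuous local martingale starting at $0$, with total quadratic variation
\[
[M]_T=\int_0^h\sum_k|\mathsf s_{t_k-u}-\mathsf s_{t_k}|^2\,du .
\]
The final value of $\mathcal Z$ is $e^{-\ell}$.

\medskip
\textbf{Step 2: two moment bounds.} We claim that
\begin{equation}\label{moments}
\big\|[M]_T\big\|_2\le C\eta,\qquad \big\|\E[\ell\mid X_0]\big\|_2\le C\eta .
\end{equation}
As in \cite{BDDD24,CDG25}, we use that the rescaled score is a martingale in reversed time. Indeed $\nabla u_\tau=\nabla p_0*\mathcal N(0,\tau I_n)$, so
\[
m_t:=e^{-t/2}\mathsf s_t=\E[\mathsf s_0\mid X_u,\ u\ge t].
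\]
Theorem \ref{thm:quad} gives $\|\mathsf s_0\|_4^2\le CnL$. Also $\mathsf s_t=-\E[Z_t\mid X_t]/\sigma_t$. Therefore
\[
\|\mathsf s_t\|_4^2\le Cn\min\{Le^t,\omega(t)\}\le CnL_t .
\]
Fix $u\in[0,h]$ and an integer $0\le j<T$. At most $2/h$ indices $k$ have $t_{k-1}\in[j,j+1)$. For each of them,
\[
|\mathsf s_{t_k-u}-\mathsf s_{t_k}|^2\le Ce^j|m_{t_k-u}-m_{t_k}|^2+h^2|\mathsf s_{t_k}|^2 .
\]
By (A4), the sum over these $k$ has $L^2$ norm at most $Ce^j\|m_j\|_4^2+CnL_j\le CnL_j$. Since $L_j\le2$ for $j\ge1$, summing over $j$ and integrating in $u$ gives $\|[M]_T\|_2\le Cnh(L+T)$.

Next, $\E_x[W_{t_k}-W_{t_{k-1}}\mid X_{t_k}]=\beta Z_{t_k}/\sigma_{t_k}$. By \eqref{ell} and \eqref{identity},
\[
\E_x\ell=\Big(h\sum_kB(t_k)-\int_0^TB\,dt\Big)-(h-\beta)\sum_k\frac{\E_x[\mathsf s_{t_k}\cdot Z_{t_k}]}{\sigma_{t_k}} .
\]
By Theorem \ref{thm:quad}, the first term has norm at most $C\eta$ in $L^2(p_0)$. By H\"older's inequality, the second has norm at most
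\[
Cnh^2\sum_k\sqrt{L_{t_k}\omega(t_k)}\le Cnh\int_0^T\sqrt{L_t\,\omega(t)}\,dt\le Cnh(\sqrt L+T).
\]
This proves \eqref{moments}.

\medskip
\textbf{Step 3: reweighting.} Let $\tilde{\mathcal Z}$ be the final value of $\mathcal Z$ stopped when it first leaves $(1/2,2)$. Then $\E\tilde{\mathcal Z}=1$. Put $z=\E[\tilde{\mathcal Z}\mid X_0]\in[1/2,2]$ and $d\tilde\PP=(\tilde{\mathcal Z}/z)\,d\PP$. Under $\tilde\PP$ we still have $X_0\sim p_0$, and $\tilde\PP\le4\PP$. Since $\E z=1$,
\[
\KL(\tilde\PP\|\QQ)=\E[z-1-\log z]+\E_{\tilde\PP}[\log\tilde{\mathcal Z}+\ell]\le C\,\E(z-1)^2+4\,\E|\log\tilde{\mathcal Z}+\ell| .
\]
Let $\ell^*=\sup|\log\mathcal Z|\le\sup|M|+\frac12[M]_T$. If $\ell^*<\log2$, then $\tilde{\mathcal Z}=e^{-\ell}$. In that case $\log\tilde{\mathcal Z}+\ell=0$ and $|\tilde{\mathcal Z}-1+\ell|\le\ell^2$. Otherwise both expressions are at most $C\ell^*$ in absolute value. In all cases,
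\[
|\log\tilde{\mathcal Z}+\ell|+|\tilde{\mathcal Z}-1+\ell|^2\le C\min\{(\ell^*)^4,(\ell^*)^2\}\le C\big(\sup|M|^4+[M]_T^2\big).
\]
By (A4) and \eqref{moments}, the right side has mean at most $C\eta^2$. Finally $z-1=\E[\tilde{\mathcal Z}-1+\ell\mid X_0]-\E[\ell\mid X_0]$. The second bound in \eqref{moments} now gives
\begin{equation}\label{reweight}
\KL(\tilde\PP\|\QQ)\le C\eta^2 .
\end{equation}

\medskip
\textbf{Step 4: initialization and score error.} Let $\varrho=\gamma(X_T)/p_T(X_T)$, $e_k=(\hat s_{t_k}-s_{t_k})(X_{t_k})$ and $V=h\sum_k|e_k|^2$. Let $G=-\sum_ke_k\cdot\Delta_k$, where $\Delta_k$ is the increment over step $k$ of the Brownian motion driving the reversed path under $\QQ$. Then $\E_\QQ[e^{G-V/2}\mid X_T]=1$, and
\[
\log\frac{d\QQ}{d\hat\QQ}=-\log\varrho+G+\frac V2=\Big(1-\varrho+G-\frac V2\Big)+(\varrho-1-\log\varrho)+V .
\]
Put $H_T=\KL(p_T\|\gamma)=\E[\varrho-1-\log\varrho]$. The last two terms on the right are nonnegative, so their $\tilde\PP$-means are at most $4H_T$ and $4T\epsilon_0^2$.

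Comparing second derivatives shows that $e^{1-\varrho}\le2-\varrho+2(\varrho-1-\log\varrho)$ for $\varrho>0$. By (A1), the $\tilde\PP$-mean of the first term is therefore at most
\[
\KL(\tilde\PP\|\QQ)+\log\E e^{1-\varrho}\le\KL(\tilde\PP\|\QQ)+2H_T .
\]
By data processing,
\[
\KL(p_0\|\hat q)\le\KL(\tilde\PP\|\hat\QQ)\le2\,\KL(\tilde\PP\|\QQ)+6H_T+4T\epsilon_0^2 .
\]
By \eqref{IE}, $H_T=\int\cI\,p_0\le\frac12(M_2+n)e^{-T}$. With \eqref{reweight}, this proves (ii).

\medskip
\textbf{Proof of (iii).} Let $\Lambda'=(|x|^2/(4\kappa)-A-n)_+$. By (G), $\int e^{\Lambda'}p_0\le2$. The condition on $T$ gives $e^{-T}(|x|^2+n)\le5h^2(1+\Lambda')$. In particular $(M_2+n)e^{-T}\le C\eta^2$. With $\bar\Lambda=\max\{\Lambda,\Lambda'\}$, part (i) yields
\[
y:=\log(p_0/\hat q)\le H:=C_0(\eta+\lambda\bar\Lambda),\qquad \int e^{\bar\Lambda}p_0\le5 .
\]
Let $\alpha-1\le1/(2C_0\lambda)$. By Jensen's inequality, $\Ren_\alpha\le C_0(\eta+\lambda\log5)\le C\eta$. It remains to treat the case $\alpha\eta\le1$.

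The function $\chi(y)=e^{(\alpha-1)y}-1+(\alpha-1)(e^{-y}-1)$ satisfies $\chi(0)=\chi'(0)=0$ and $\chi''\le\alpha(\alpha-1)\max\{e^{-y},e^{(\alpha-1)y}\}$. Hence, for $y\le H$,
\[
\chi(y)\le\alpha(\alpha-1)\big(e^{-y}-1+y+\tfrac12H^2e^{(\alpha-1)H}\big).
\]
Since $\int e^{-y}p_0=1$, we have $(\alpha-1)\Ren_\alpha\le\int\chi(y)\,p_0$. Therefore, by (ii),
\[
\Ren_\alpha\le\alpha\,\KL(p_0\|\hat q)+C\alpha\eta^2\int(1+\bar\Lambda)^2e^{\bar\Lambda/2}p_0\le C\alpha\eta^2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

\textbf{Proof of (a).} For $p_0=\gamma$ and a given grid, \eqref{scheme} is the Gaussian chain
\begin{equation}\label{gchain}
Y_{k-1}=(2-a_k)Y_k+\sqrt{a_k^2-1}\,\xi_k .
\end{equation}
So $Y_k\sim\mathcal N(0,v_kI_n)$, where $v_N=1$ and $v_{k-1}-1=(2-a_k)^2(v_k-1)+2(a_k-1)^2$. For $h_k\le1$ we have $2-a_k\ge e^{-2h_k}$. Hence
\[
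v_0-1\ge\frac12\sum_kh_k^2e^{-4t_{k-1}}\ge\frac{e^{-4}}{2N}.
\]
The last step is Cauchy--Schwarz, since the steps with $t_{k-1}<1$ have total length at least $1$. Thus the output density at $0$ is at most $(1+c/N)^{-n/2}\gamma(0)$ for every grid. This bound survives averaging over grids.

\begin{rmk}\label{rmk:dirac}
The same argument applies to the target $\mu_\delta$ of Corollary \ref{cor:compact} with $\mu$ the point mass at $0$ and $\delta=1$. The true variances are $\bar v_k=1-e^{-1-t_k}\in[0.63,1]$, and $\bar v_{k-1}=a_k^2\bar v_k-(a_k^2-1)$. With $\rho_k=a_k-2(a_k-1)/\bar v_k$, one finds
\[
v_{k-1}-\bar v_{k-1}=\rho_k^2(v_k-\bar v_k)+(4/\bar v_k-2)(a_k-1)^2,\qquad v_N\ge\bar v_N .
\]
If $h_k\le1/4$, then $\rho_k\ge e^{-2h_k}$. If this holds for all steps with $t_{k-1}<1$, then $v_0-\bar v_0\ge c/N$ as above. Otherwise the step of smallest index with $h_k>1/4$ alone gives $v_0-\bar v_0\ge c$. In both cases $\Ren_\infty(\mu_\delta\|\hat q)\ge cn/N$.
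\end{rmk}

\textbf{A perturbation formula.} Let $\Psi\in C_c^\infty(\R^n)$ with $\sup\|D^2\Psi\|<L-1$. Put $\Psi_r=\Psi*\mathcal N(0,rI_n)$ and $g(r)=\Psi_{2r}(0)$, so that $g'(r)=\Delta\Psi_{2r}(0)$. Define
\[
p_0(y)=\gamma(y)\big(1+h\Psi(y/\sqrt h)\big)/z_h ,
\]
where $z_h$ is the normalizing constant. Let $r_k=t_k/h$, which is $k$ on the fixed grid and $k-1+U$ on the shifted grid for $k\ge1$, and let $r_0=0$. We show that
\begin{equation}\label{perturb}
\liminf_{h\to0}\frac1h\log\frac{p_0(0)}{\hat q(0)}\ge g(0)+\E_U\sum_{k\ge1}(r_k-r_{k-1})\,g'(r_k).
\end{equation}
In the proof of \eqref{perturb}, constants may depend on $n$, $T$ and $\Psi$, but not on $h$ or $U$.

Since $n\ge2$, we have $z_h=1+O(h^2)$, $|\Psi_r|\le C(1+r)^{-1}$ and $|\nabla\Psi_r|\le C(1+r)^{-3/2}$. Also $D^2\log p_0=-I_n+(D^2\Psi)(\cdot/\sqrt h)+O(h)$. So for small $h$, (H) holds, (G) holds with $\kappa=A=1$, and $\sup p_0\le2p_0(0)$. By reversibility of the forward process,
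\[
p_t(y)=\gamma(y)\big(1+h\Psi_{\sigma_t^2/h}(e^{-t/2}y/\sqrt h)\big)/z_h .
\]
Thus $\log(p_T/\gamma)=O(h^2)$ uniformly. As $\Pi$ is increasing when $x=0$, we get $\cI(0)\le\Pi(T)+J(T)=O(h^2)$. Moreover $s_{t_k}(y)=-y+d_k(y)$ with $|d_k|\le C\sqrt h\,k^{-3/2}$.

Fix $U$ and compare the transition kernels of \eqref{scheme} and \eqref{gchain}. The output density at $0$ equals
\[
(2\pi v_0)^{-n/2}\,\E[e^{\Xi}\mid Y_0=0],\qquad
\Xi=\sum_k\Big(\sqrt{w_k}\,d_k(Y_k)\cdot\xi_k-\frac{w_k}2|d_k(Y_k)|^2\Big),
\]
where the expectation refers to \eqref{gchain} and $v_0\ge1$. We have $|\Xi|\le Ch\sum_kk^{-3/2}(1+|\xi_k|)$. Given $Y_0=0$, each $\xi_k$ is a centered Gaussian vector with covariance at most $I_n$. Jensen's inequality with the summable weights $k^{-3/2}$ gives $\E[\Xi^2e^{|\Xi|}\mid Y_0=0]=O(h^2)$. Hence
\[
\hat q(0)\le\gamma(0)\big(1+\E_U\E[\Xi\mid Y_0=0]+O(h^2)\big).
\]

Fix $k$. Each $\xi_j$ has covariance $O(\sqrt h)$ with $Y_0$, so the conditional law of $(\xi_1,\dots,\xi_k)$ tends to the standard Gaussian law. Solving \eqref{gchain} from $Y_0=0$ gives
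\[
Y_k/\sqrt h=-\sum_{j\le k}\big(\sqrt{r_j-r_{j-1}}+o(1)\big)\xi_j .
\]
Also $d_k(\sqrt h\,y)/\sqrt h\to\nabla\Psi_{r_k}(y)$ boundedly and locally uniformly. By Gaussian integration by parts, the $k$-th term of $h^{-1}\E[\Xi\mid Y_0=0]$ tends to $-(r_k-r_{k-1})g'(r_k)$. It is bounded by $Ck^{-3/2}$, so dominated convergence applies in $k$ and $U$. Since $p_0(0)=\gamma(0)(1+hg(0)+O(h^2))$, we obtain \eqref{perturb}.

\medskip
\textbf{Proof of (b).} We have $g(0)=-\int_0^\infty g'$. For the shifted grid, the right side of \eqref{perturb} is therefore $-\int_0^1(1-r)g'(r)\,dr$. Choose a smooth compactly supported $\zeta$ on $[0,\infty)$ with $\zeta(r)=r$ near $0$ and $|\zeta'|\le1$. Let $\Psi^0(y)=\int_{|y|}^\infty\zeta$. Then $\|D^2\Psi^0\|\le1$, and $D^2\Psi^0=-I_n$ near $0$. Take $\Psi=b'R^2\Psi^0(\cdot/R)$ with $b<b'<L-1$. As $R\to\infty$, $g'\to-nb'$ uniformly on $[0,1]$. For large $R$ the right side of \eqref{perturb} exceeds $nb/2$.

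\medskip
\textbf{Proof of (c).} Constants are absolute again. We choose $\Psi$ so that $g'$ oscillates in phase with the grid. Let $m=\lfloor\sqrt n\rfloor$. Take a smooth cutoff $\chi$ that equals $1$ on $[1,m]$, is supported in $[\frac12,m+\frac12]$, and has $|\chi|+|\chi'|+|\chi''|\le C$. Put
\[
\psi(v)=n\chi(v)\frac{\sin2\pi v}v,\qquad \Psi^0(y)=\psi\Big(\frac{|y|^2}{2n}\Big).
\]
Then $|\psi'|+|\psi''|\le Cn/v$ on the support of $\psi$. Hence $D^2\Psi^0=\psi'I_n/n+\psi''yy^\top/n^2$ has norm at most $C$.

For $\Psi^0$ we have $g(r)=\E\psi(rV)$ with $V=|Z|^2/n$. So $g(0)=0$ and
\[
\sum_{k\ge1}g'(k)=\E\,\Theta(V),\qquad \Theta(v)=v\sum_{k\ge1}\psi'(kv).
\]
This sum has at most $(m+1)/v$ nonzero terms. Thus $|\Theta|\le Cnm$ on $(0,\infty)$ and $|\Theta'|\le Cnm$ on $[\frac12,2]$. It follows that $|\Theta(v)-\Theta(1)|\le Cnm|v-1|$ for all $v>0$. Finally,
\[
\Theta(1)=2\pi n\sum_{k\le m}\frac1k\ge\pi n\log n,\qquad \E|V-1|\le\sqrt{2/n}.
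\]
Hence $\E\,\Theta(V)\ge\pi n\log n-Cn$. Apply \eqref{perturb} to $\Psi=c(L-1)\Psi^0$. \qed

\end{document}
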